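# THE EXACT WORST-CASE RATE OF A NON-INTERIOR POINT ALGORITHM FOR ONE AND FOR SEVERAL SECOND-ORDER CONES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The projection algorithm of Fang, He and Sun is studied on conic programs with $N$ second-order cones and any number of nonnegative variables. We assume that the optimality conditions are solvable and that the relaxation factor satisfies $0<\gamma<2-\|A\|/\sqrt{1+\|A\|^2}$, which allows every $\gamma\in(0,1]$. For $N=1$, every run converges R-linearly, although strict complementarity and linear error bounds may fail. For $N\ge2$, every run has error $O(k^{-1/(2^N-2)})$. The constants depend on the run. We construct a strictly feasible program on which this order is attained from an open set of starting points, for every $\gamma\in(0,2)$. The same exponents hold for Douglas–Rachford splitting and the primal-dual hybrid gradient method. They also hold with semidefinite blocks, a block of order $t$ counting as $t-1$ cones.

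*Keywords:* non-interior point algorithm, second-order cone programming, rate of convergence, lower bound, facial reduction

*MSC 2020:* 90C25, 90C22, 65K05, 65Y20

## 1. Introduction

We consider the pair of conic programs

$$\text{(P)}\ \ \min\{\langle c,x\rangle: Ax=b,\ x\in\mathcal K\},\qquad \text{(D)}\ \ \max\{b^Ty: A^Ty+s=c,\ s\in\mathcal K\},\tag{1}$$

where $0\ne A\in\mathbb R^{m\times n}$. The self-dual cone $\mathcal K\subset\mathbb R^n$ is a product of *blocks*. A block is a half-line (rank 1), a second-order cone (SOC) of dimension at least three (rank 2), or a cone of real positive semidefinite matrices of order $t\ge3$ with the trace inner product (rank $t$). A two-dimensional SOC counts as two half-lines. Blocks of rank at least two are called *curved*, and we put

$$N=N(\mathcal K)=\sum_{\text{curved blocks}}(\operatorname{rank}-1).$$

In second-order cone programming (SOCP), $N$ is the number of SOCs. The optimality conditions are

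$$x\in\mathcal A\cap\mathcal K,\qquad s\in\mathcal B\cap\mathcal K,\qquad\langle x,s\rangle=0,\tag{2}$$

where $\mathcal A=\{x:Ax=b\}$ and $\mathcal B=c+\operatorname{range}A^T$. We write $P$ for the Euclidean projection onto $\mathcal K$ and ri for the relative interior. The letter $C$ denotes positive constants that may change from line to line, and $f\asymp g$ means $C^{-1}g\le f\le Cg$.

Fang, He and Sun [8] proposed a method for one SOC that needs two projections and one linear system, with a fixed matrix, per iteration. They stressed that strict complementarity is not required, remarked that the analysis extends to products of cones, and left local convergence for future work. Their method is He's iteration for linear projection equations [10] with an additional projection. It is closely related to Douglas–Rachford splitting, or ADMM [7], and to the primal-dual hybrid gradient method (PDHG) [5].

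Linear convergence of these related methods is known under a linear error bound [9], and when the limit is strictly complementary [6], [12], [14]. Kang [13] covers certain limits that are not strictly complementary, again by establishing a linear error bound. Sublinear rates follow from Hölder error bounds [4], [16], which facial reduction supplies for the cones considered here [17], [20]. In particular, if the distance to the solutions is at most a constant times the residual raised to the power $1/\beta$, with $\beta>1$, then [4] gives the rate $O(k^{-1/(2\beta-2)})$. Special planar feasibility problems are analyzed in [2]. Kang and Yang [15] use solutions of nearby problems to locate regions where the iterates stall for a long time.

We determine the worst rate of a single run for every cone $\mathcal K$ as above. Statements (i)–(iii) assume that (2) is solvable and that the relaxation factor satisfies (8) below.

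(i) If $N\le1$, every run converges R-linearly. Strict feasibility, uniqueness and strict complementarity are not needed. This covers, for example, the standard conic forms of basis pursuit denoising and the square-root lasso. A linear error bound can fail in this class.

(ii) Every run also converges R-linearly when a linear function is minimized over the intersection of a polyhedron and any number of ellipsoids. The same holds for convex quadratic constraints if some solution, not necessarily the limit, is strictly complementary.

(iii) If $N\ge2$, every run has error $O(k^{-1/(2^N-2)})$.

(iv) For every $\mathcal K$ with $N\ge2$, this order is attained on a strictly feasible program. In that example $\beta\ge2^N-1$, so the estimate from [4] yields at most half of the true exponent.

Thus linear convergence on all solvable problems extends from one SOC to one SOC with arbitrary linear inequalities, and to no other cone with curved blocks in our class. The main new step in the upper bounds is that, at the troublesome limits, the error in the multiplier is essentially the square of the total error. For the lower bound we use the classical chain of squares [20], [21], and show that a run follows a curve of approximate solutions for all time.

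Section 2 contains error bounds, and Section 3 describes the algorithms. The upper bounds are proved in Section 4 and the lower bounds in Section 5. Section 6 lists what remains open.

## 2. Error bounds for the optimality conditions

**Assumption 2.1.** The set $\Theta$ of solutions $(x,s)$ of (2) is nonempty.

This assumption is in force from now on. We have $\langle x-x',s-s'\rangle=0$ for $x,x'\in\mathcal A$ and $s,s'\in\mathcal B$. Hence $\Theta$ is a product $X^*\times S^*$, and $X^*=\mathcal A\cap\mathcal K\cap s^\perp$ for every $s\in S^*$.

This section adapts known facial reduction arguments [17], [18], [20]. We need the following results; see [19, Theorem 20.2] for (a) and [1], [11] for (b).

**Lemma 2.1.** *Let $\mathcal U$ be a polyhedron and $\mathcal V$ a closed convex set, with $\mathcal U\cap\mathcal V\neq\emptyset$.*

(a) *If $\mathcal U\cap\operatorname{ri}\mathcal V=\emptyset$, then some hyperplane separates the two sets and does not contain $\mathcal V$.*

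(b) *If $\mathcal U\cap\operatorname{ri}\mathcal V\ne\emptyset$, or if $\mathcal V$ is a polyhedron, then $\operatorname{dist}(x,\mathcal U\cap\mathcal V)\le C(\operatorname{dist}(x,\mathcal U)+\operatorname{dist}(x,\mathcal V))$ on every bounded set.*

A face $F$ of $\mathcal K$ is a product of faces of the blocks. Each factor is $\{0\}$, a ray, an SOC or a semidefinite cone on a subspace. So the curved blocks of $F$ and the number $N(F)$ are defined as before. For $h$ in the dual cone $F^*$, let $h^\sharp$ agree with $h$ on those curved blocks of $F$ in which $F\cap h^\perp$ is not $\{0\}$, and vanish on all other blocks.

**Lemma 2.2.** *For $h\in F^*$ and $x$ in a bounded subset of $F$,*

$$\operatorname{dist}(x,F\cap h^\perp)\le C\big(\langle x,h\rangle+\langle x,h^\sharp\rangle^{1/2}\big)\le C\langle x,h\rangle^{1/2}.\tag{3}$$

*Proof.* It suffices to treat one block. There is nothing to prove if $F\subset h^\perp$. If $F\cap h^\perp=\{0\}$, then $\|x\|\le C\langle x,h\rangle$ by compactness. Otherwise the block is curved.

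For an SOC we may assume $h=(1;-1;0;\dots;0)$. The squared distance is then
$$\tfrac12(x_0-x_1)^2+\sum_{j\ge2}x_j^2\le\tfrac12(x_0-x_1)^2+(x_0+x_1)(x_0-x_1).$$
For a semidefinite block we may assume $h=\operatorname{diag}(0,h_{22})$ with $h_{22}\succ0$. Then $\operatorname{tr}x_{22}\le C\langle x,h\rangle$ and $\|x_{12}\|^2\le\operatorname{tr}x_{11}\operatorname{tr}x_{22}$. □

Fix $s^\circ\in\operatorname{ri}S^*$. Every element of $S^*$ lies in the smallest face of $\mathcal K$ containing $s^\circ$. Put $F_1=\mathcal K\cap(s^\circ)^\perp$, and let $s^\sharp$ denote $(s^\circ)^\sharp$ for $F=\mathcal K$.

**Proposition 2.1.** *There is an integer $d\ge1$, with $d\le1+N(F_1)$ and $d\le\max\{N,1\}$, such that on every bounded subset of $\mathcal K$*

$$\operatorname{dist}(p,X^*)^{2^d}\le C\big(\operatorname{dist}(p,\mathcal A)^2+\langle p,s^\circ\rangle^2+\langle p,s^\sharp\rangle\big).\tag{4}$$

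*If $s^\circ$ vanishes on all curved blocks, then $d=1$.*

*Proof.* We have $\mathcal A\cap F_1=X^*$. Given a face $F_i$ with $\mathcal A\cap F_i=X^*$, write $F_i=\mathcal V\cap\mathcal V'$. Here $\mathcal V$ constrains only the curved blocks of $F_i$, and the polyhedral cone $\mathcal V'$ constrains only the others. If $\mathcal A\cap\mathcal V'$ meets $\operatorname{ri}\mathcal V$, stop and set $d=i$.

Otherwise Lemma 2.1(a) gives $h'\in\mathcal V^*$, not orthogonal to $\mathcal V$, whose maximum over $\mathcal A\cap\mathcal V'$ is zero. By linear programming duality there is $f\in(\mathcal V')^*$ such that $h_i=h'+f$ lies in $\operatorname{range}A^T$ and is orthogonal to $\mathcal A$. Then $h_i\in F_i^*$. The face $F_{i+1}=F_i\cap h_i^\perp$ satisfies $\mathcal A\cap F_{i+1}=X^*$ and $N(F_{i+1})<N(F_i)$. Hence $d\le1+N(F_1)$.

If $s^\circ$ is nonzero on a curved block, then $N(F_1)<N$, so $d\le N$. Suppose that $s^\circ$ vanishes on all curved blocks. If $h_1$ existed, then $s^\circ+th_1$ would lie in $S^*$ for small $t>0$ and be nonzero on a curved block. This is impossible, so $d=1$.

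Let $\varepsilon_i=\operatorname{dist}(p,\mathcal A)+\operatorname{dist}(p,F_i)$. By (3), $\varepsilon_1^2$ is bounded by the right-hand side of (4). The projection $p'$ of $p$ onto $F_i$ satisfies $\langle p',h_i\rangle\le C\varepsilon_i$, so (3) gives $\varepsilon_{i+1}\le C\varepsilon_i^{1/2}$. Finally, two applications of Lemma 2.1(b) give $\operatorname{dist}(p,X^*)\le C\varepsilon_d$. □

We say that (P) has *growth of order* $q\ge2$ if there is $s'\in S^*$ such that on every bounded subset of $\mathcal K$

$$\operatorname{dist}(p,X^*)^q\le C\big(\operatorname{dist}(p,\mathcal A)^2+\langle p,s'\rangle\big).\tag{5}$$

By Proposition 2.1, growth of order 2 is automatic when $N\le1$.

## 3. Description of the algorithms

Let $G$ be a symmetric positive definite $m\times m$ matrix, and put $W=A^TGA$. We use the variable $z=c-A^Ty\in\mathcal B$ and write $u^k=(x^k,z^k)$.

**Algorithm 3.1.**

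*Step 0.* Choose $x^0\in\mathbb R^n$, $z^0\in\mathcal B$ and $\gamma\in(0,2)$. Set $k=0$.

*Step 1.* Compute
$$p^k=P(x^k-z^k),\quad s^k=P(z^k-x^k),\quad e^k=x^k-p^k,\quad a^k=A^TG(Ap^k-b).\tag{6}$$

*Step 2.* Set
$$z^{k+1}=z^k+\gamma a^k,\qquad\tilde x^{k+1}=x^k-\gamma(e^k+a^k).\tag{7}$$

*Step 3.* Define $x^{k+1}$ according to the variant in use, increase $k$, and return to Step 1.

- Variant I: $\|W\|<1$ and $x^{k+1}=P(\tilde x^{k+1})$.
- Variant II: $\|W\|<1$ and $x^{k+1}=\tilde x^{k+1}$.
- Variant III: $W$ is the orthogonal projector onto $\operatorname{range}A^T$, $x^0\in\mathcal A$, and $x^{k+1}=\tilde x^{k+1}$.

By Moreau's decomposition, $\langle p^k,s^k\rangle=0$ and $e^k=z^k-s^k$.

*Remark 3.1.* The linear system (25) of [8] has the solution
$$\Delta y=-\gamma(I+AA^T)^{-1}(Ap^k-b),\qquad\Delta x=A^T\Delta y-\gamma e^k.$$
So the algorithm of [8] is Variant I with $G=(I+AA^T)^{-1}$, after an initial projection of $x^0$. Variant II with this $G$ is He's iteration. Variant II with $\gamma=1$ and $G=\sigma I$, where $\sigma\|A\|^2<1$, is PDHG. Variant III is relaxed Douglas–Rachford splitting in the variable $x^k-z^k$. We call these the *standard choices* of $G$.

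In all cases $y^{k+1}=y^k-\gamma G(Ap^k-b)$, and $A^T$ is injective on $G(\operatorname{range}A)$. Therefore $y^k$ converges as fast as $z^k$.

We call $\gamma$ *admissible* if

$$0<\gamma<2-\|W\|^{1/2}\ \text{ in Variant I},\qquad0<\gamma<2\ \text{ in Variants II and III}.\tag{8}$$

*Remark 3.2.* For the algorithm of [8] we have $\|W\|=\|A\|^2/(1+\|A\|^2)$. Thus every $\gamma\in(0,1]$ is admissible, and any $\gamma\in(0,2)$ becomes admissible when $(A,b)$ is scaled down. Convergence is asserted in [8] for all $\gamma\in(0,2)$. However, Lemma 4.3 there estimates $\tilde x^{k+1}$, and the subsequent projection need not be nonexpansive in the norm of that lemma. We therefore prove our own contraction inequality.

Put $r_k=\|e^k\|+\|a^k\|$. The quantity in the stopping test of [8] is $\asymp r_k^2$, and

$$\|x^k-p^k\|+\|z^k-s^k\|+\operatorname{dist}(p^k,\mathcal A)+\operatorname{dist}(s^k,\mathcal B)\le Cr_k.\tag{9}$$

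Let $H_1=(I-W)^{-1}$ in Variant II and $H_1=I$ otherwise. Let $H_2$ be the inverse of $W$ on $\operatorname{range}A^T$ and the identity on $\ker A$. Define
$$\|(x,z)\|_H^2=\langle x,H_1x\rangle+\langle z,H_2z\rangle.$$
For Variants II and III, the next lemma is the usual contraction inequality [7], [10] with the complementarity term retained.

**Lemma 3.1.** *If $\gamma$ is admissible, there is $\kappa>0$ such that for all $\omega=(\xi,\zeta)\in\mathcal A\times\mathcal B$,*

$$\|u^{k+1}-\omega\|_H^2\le\|u^k-\omega\|_H^2-\kappa r_k^2+2\gamma\langle p^k-\xi,s^k-\zeta\rangle+4r_k\operatorname{dist}(\xi,\mathcal K).\tag{10}$$

*In Variants II and III the last term can be omitted, and $p^k,s^k$ may be any vectors with $p^k-s^k=x^k-z^k$.*

*Proof.* Drop the index $k$ and put $v=p-\xi$. Then $a=Wv$ and $x-\xi=v+e$. Since $z-\zeta\in\operatorname{range}A^T$, the $z$-part of the squared norm changes by
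$$2\gamma\langle s-\zeta,v\rangle+2\gamma\langle e,v\rangle+\gamma^2\langle v,Wv\rangle.$$

In Variants II and III, put $f=e+a$, so that $x-\xi=f+(I-W)v$. In Variant III, $x\in\mathcal A$ implies $Wf=0$, so the iterates stay in $\mathcal A$. In both variants,
$$\langle x-\xi,H_1f\rangle=\langle f,H_1f\rangle+\langle v,f\rangle.$$
The total change is therefore
$$2\gamma\langle s-\zeta,v\rangle-\gamma(2-\gamma)\big(\langle f,H_1f\rangle+\langle v,Wv\rangle\big).$$
This proves the claim, because $\langle v,Wv\rangle\ge\|a\|^2/\|W\|$.

In Variant I, the total change before the projection is $2\gamma\langle s-\zeta,v\rangle-\gamma Q$, where
$$\begin{aligned}Q&=(2-\gamma)\big(\|e\|^2+\langle v,Wv\rangle\big)+2(1-\gamma)\langle e,a\rangle-\gamma\|a\|^2\\&\ge(2-\gamma)\|e\|^2+2(1-\gamma)\langle e,a\rangle+\Big(\frac{2-\gamma}{\|W\|}-\gamma\Big)\|a\|^2.\end{aligned}$$
The last form has determinant $(2-\gamma)^2/\|W\|-1>0$, so it is positive definite.

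The vector $\nu=P(\tilde x)-\tilde x$ lies in $\mathcal K$, is orthogonal to $P(\tilde x)$, and satisfies $\|\nu\|\le\|\tilde x-p\|\le2r$. Hence
$$\|P(\tilde x)-\xi\|^2-\|\tilde x-\xi\|^2=-2\langle\nu,\xi\rangle-\|\nu\|^2\le4r\operatorname{dist}(\xi,\mathcal K).\qquad\square$$

## 4. Rates of convergence

In this section $\gamma$ is admissible and one run is fixed. Constants may depend on that run.

We use only (9), (10), and the fact that $p^k,s^k\in\mathcal K$ are orthogonal. After enlarging the last term of (10) by $4r_k\operatorname{dist}(\zeta,\mathcal K)$, these facts are invariant under the exchange
$$(x,p,\mathcal A,H_1)\leftrightarrow(z,s,\mathcal B,H_2).$$
The results of Section 2 also apply with $\mathcal A$ and $\mathcal B$ exchanged. Thus each statement below has a *dual form*.

**Lemma 4.1.** *The sequence $u^k$ converges to some $u^*=(x^*,s^*)\in\Theta$, and $\|u^k-\omega\|_H$ is nonincreasing for every $\omega\in\Theta$. Put*
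$$D_k=\|u^k-u^*\|_H,\qquad\rho_k=\big(r_k^2+\langle p^k,s^*\rangle+\langle s^k,x^*\rangle\big)^{1/2}.$$
*Then, for each fixed $s'\in S^*$,*

$$D_k\le C\big(\operatorname{dist}(p^k,X^*)+\operatorname{dist}(s^k,S^*)+r_k\big),\tag{11}$$

$$\rho_k^2\le C(D_k^2-D_{k+1}^2),\tag{12}$$

$$\sum_{j\ge k}\langle p^j,s'\rangle\le C\big(D_k^2+\|z^k-s^*\|\big).\tag{13}$$

*Proof.* For $\omega\in\Theta$, the inner product in (10) equals $-\langle p^k,\zeta\rangle-\langle s^k,\xi\rangle\le0$. So the distances to $\omega$ do not increase, and $r_k\to0$. By (9), every accumulation point lies in $\Theta$, and convergence follows.

For $\omega\in\Theta$ we have $\|u^*-\omega\|_H\le\|u^k-\omega\|_H$, hence $D_k\le2\|u^k-\omega\|_H$. This gives (11). Taking $\omega=u^*$ in (10) gives (12). Finally, summing (10) with $\omega=(x^*,s')$ yields
$$2\gamma\sum_{j\ge k}\langle p^j,s'\rangle\le\|u^k-\omega\|_H^2-\|u^*-\omega\|_H^2=D_k^2+2\langle z^k-s^*,H_2(s^*-s')\rangle.\qquad\square$$

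The only first-order term in (13) is the dual error. The next two lemmas estimate it.

**Lemma 4.2.** *Suppose that in each curved block either $s^*$ is zero, or $s^*$ is interior, or the block is an SOC on which $x^*\ne0$. Then*

$$\|z^k-s^*\|\le C(\rho_k+D_k^2).\tag{14}$$

*Proof.* Suppose not, and put $t_k=\|z^k-s^*\|$. Along a subsequence we have $t_k>0$, $(\rho_k+D_k^2)/t_k\to0$ and $(z^k-s^*)/t_k\to v$, with $\|v\|=1$. By (9), also $(s^k-s^*)/t_k\to v$, and $v$ is parallel to $\mathcal B$. Since $0\le\langle s^k,x^*\rangle\le\rho_k^2$, we get $\langle v,x^*\rangle=0$.

We claim that $s^*+tv\in\mathcal K$ for small $t>0$. In a block where $s^*=0$, the vector $v$ lies in the cone. In a block where $s^*$ is interior, the claim is clear. Any other block is an SOC on which both $x^*$ and $s^*$ are nonzero. There the face orthogonal to $x^*$ is the ray through $s^*$, and by (3) the distance of $s^k$ from this ray is $O(\rho_k)$. So $v$ is a multiple of $s^*$ in that block, which proves the claim.

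Thus $\omega=(x^*,s^*+tv)\in\Theta$ for some fixed $t>0$. The inequality $\|u^*-\omega\|_H\le\|u^k-\omega\|_H$ reads
$$2t\langle z^k-s^*,H_2v\rangle\le D_k^2.$$
Dividing by $t_k$ and passing to the limit gives $\langle v,H_2v\rangle\le0$, a contradiction. □

**Lemma 4.3.** *Suppose that all curved blocks are SOCs and that $x^*$ is nonzero on each of them. Then there are numbers $E_k\ge0$ and $\theta\in(0,1)$ such that, for all large $k$,*

$$\|z^k-s^*\|\le CE_k,\qquad E_{k+1}\le\theta E_k+CD_k^2.\tag{15}$$

*Proof.* Start from the face $\mathcal K\cap(s^*)^\perp$. In each SOC block where $s^*=0$, replace the SOC by its tangent cone at $x^*$, which is a half-space or the whole space. The resulting cone $T$ is polyhedral and orthogonal to $s^*$. The boundary of an SOC is smooth away from the origin, so
$$\operatorname{dist}(\xi,\mathcal K)\le C\|\xi-x^*\|^2\qquad(\xi\in T).$$

Let $\omega^k=(\xi^k,s^*)$ be the point of $(\mathcal A\cap T)\times\{s^*\}$ nearest to $u^k$ in the $H$-norm, and put $E_k=\|u^k-\omega^k\|_H$. The first inequality in (15) is immediate. Also $E_k\le D_k$, so $\|\xi^k-x^*\|\le CD_k$. By (3), $\operatorname{dist}(p^k,T)\le C\rho_k$. Together with Lemma 2.1(b), (9) and (14), this gives

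$$E_k\le C(\rho_k+D_k^2).\tag{16}$$

Since $T$ is polyhedral, the point $\xi'=x^*+2(\xi^k-x^*)$ lies in $T$ for large $k$. It can leave $\mathcal K$ only in blocks where $s^*=0$, and only by $O(D_k^2)$. In those blocks $s^k$ has norm $O(\rho_k+D_k^2)$, by (9) and (14). Hence
$$\langle s^k,\xi^k\rangle=\tfrac12\langle s^k,x^*\rangle+\tfrac12\langle s^k,\xi'\rangle\ge\tfrac12\langle s^k,x^*\rangle-C(\rho_k+D_k^2)D_k^2.$$

Now apply (10) with $\omega=\omega^k$, using $\langle\xi^k,s^*\rangle=0$. For some $\kappa'>0$,
$$E_{k+1}^2\le E_k^2-2\kappa'\rho_k^2+C(\rho_k+D_k^2)D_k^2\le E_k^2-\kappa'\rho_k^2+CD_k^4.$$
By (16), the right-hand side is at most $\theta^2E_k^2+CD_k^4$ for some $\theta\in(0,1)$. Taking square roots finishes the proof. □

**Lemma 4.4.** *Let $q>2$ and $\eta_k=k^{-1/(q-2)}$. If*

$$D_{3k}^q\le Ck^{-1}(D_k+\eta_k)^2\tag{17}$$

*for all large $k$, then $D_k=O(\eta_k)$.*

*Proof.* Since $k^{-1}=\eta_k^{q-2}$, the ratios $m_k=D_k/\eta_k$ satisfy $m_{3k}\le C(1+m_k)^{2/q}$. As $2/q<1$, they are bounded along a sequence $k=3^ik_0$. The monotonicity of $D_k$ gives the bound for all $k$. □

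**Theorem 4.1.** *Let Assumption 2.1 hold, let $\gamma$ be admissible, and let all curved blocks be SOCs.*

(a) *If there is no SOC in which one of $x^*,s^*$ is zero and the other is a nonzero boundary point, then $D_k\to0$ R-linearly.*

(b) *Suppose that $x^*$ is nonzero on every SOC and that (P) has growth of order $q$. If $q=2$, then $D_k\to0$ R-linearly. If $q>2$, then $D_k=O(k^{-1/(q-2)})$.*

*Proof.* (a) Lemma 4.2 and its dual form both apply, and give $D_k\le C(\rho_k+D_k^2)$. Thus $D_k\le C\rho_k$ for large $k$, and (12) gives the result.

(b) By (9), (11) and (14), $D_k\le C(\operatorname{dist}(p^k,X^*)+\rho_k)$ for large $k$. Hence (5) gives $D_k^q\le C(\langle p^k,s'\rangle+\rho_k^2)$. Summing, and using (12), (13) and (15), we obtain

$$\Sigma_k:=\sum_{j\ge k}D_j^q\le C(D_k^2+E_k).\tag{18}$$

Let $q=2$, and let $C_1$ be the constant in the second inequality of (15). Put $V_k=E_k+(C_1+1)\Sigma_k$. Then, for large $k$,
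$$V_k-V_{k+1}\ge(1-\theta)E_k+D_k^2\ge V_k/C.$$
So $V_k$ decreases geometrically, and $D_k^2\le V_k$.

Let $q>2$. Iterating (15) gives $E_{2k}\le C(\theta^k+D_k^2)$. Therefore $kD_{3k}^q\le\Sigma_{2k}\le C(\theta^k+D_k^2)$, and Lemma 4.4 applies. □

**Corollary 4.1.** *Let Assumption 2.1 hold and let $\gamma$ be admissible. Suppose that $\mathcal A$ is the image of an affine map $v\mapsto x(v)$ and that all curved blocks are SOCs. Every run converges R-linearly in each of the following cases.*

(a) *The SOC blocks of $x(v)$ are $(1;Q_iv-c_i)$ with $Q_i$ injective, so they describe ellipsoids.*

(b) *The SOC blocks are $(\ell_i(v)+1;\ell_i(v)-1;2Q_iv)$ with $\ell_i$ affine, so they describe constraints $\|Q_iv\|^2\le\ell_i(v)$, and some $(x',s')\in\Theta$ is strictly complementary, that is, $x'\in\operatorname{ri}(\mathcal K\cap(s')^\perp)$.*

*Proof.* In both cases no SOC block vanishes at a point of $\mathcal A$. So it suffices to verify growth of order 2. In case (b) this follows from (3) and Lemma 2.1(b).

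In case (a) it follows from Proposition 2.1 if $s^\circ$ vanishes on all SOCs. Otherwise take an SOC on which $s^\circ\ne0$, and put $\varepsilon=\operatorname{dist}(p,\mathcal A)+\langle p,s^\circ\rangle^{1/2}$. In this block, $p$ is within $C\varepsilon$ of the ray through $x^*$, and its first coordinate is $1+O(\varepsilon)$. Hence this block of $p-x^*$ is $O(\varepsilon)$. Injectivity of $Q_i$ gives $\|p-x^*\|\le C\varepsilon$. □

We can now prove the main upper bound.

**Theorem 4.2.** *Let Assumption 2.1 hold and let $\gamma$ be admissible. Every run of Algorithm 3.1 converges to a solution $u^*$ of (2).*

(a) *If $N\le1$, the convergence is R-linear.*

(b) *If $N\ge2$, then $\|u^k-u^*\|=O(k^{-1/(2^N-2)})$.*

*Proof.* (a) There is at most one curved block, and it is an SOC. If there is none, or if both $x^*$ and $s^*$ vanish on it, apply Theorem 4.1(a). If $x^*$ is nonzero on it, apply Theorem 4.1(b) with $q=2$, as Proposition 2.1 permits. If $s^*$ is nonzero on it, apply the dual form of that argument.

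(b) Put $q=2^N$, $\eta_k=k^{-1/(q-2)}$ and $R_k=k^{-1}(D_k+\eta_k)^2$. Let av denote the mean over $2k\le j<3k$. By (12) and (13),

$$\operatorname{av}\rho_j^2\le CR_k,\qquad\operatorname{av}\langle p^j,s^\circ\rangle\le CD_k/k\le CR_k^{1/2}.\tag{19}$$

We claim that

$$\operatorname{av}\operatorname{dist}(p^j,X^*)\le CR_k^{1/q}.\tag{20}$$

Let $d$ be as in Proposition 2.1. If $d\le N-1$, then (4) gives
$$\operatorname{dist}(p^j,X^*)^{q/2}\le C(\rho_j^2+\langle p^j,s^\circ\rangle),$$
and (20) follows from (19) and Jensen's inequality.

Now let $d=N$. By (4),
$$\operatorname{dist}(p^j,X^*)\le C\big(\rho_j^{2/q}+\langle p^j,s^\circ\rangle^{2/q}+\langle p^j,s^\sharp\rangle^{1/q}\big).$$
In view of (19) and Jensen's inequality, it remains to show that $\operatorname{av}\langle p^j,s^\sharp\rangle\le CR_k$.

Since $d=N\ge2$, Proposition 2.1 forces $N(F_1)=N-1$. So $s^\circ$ is nonzero on exactly one curved block, where it is either interior or on an extreme ray. If it is interior, then $s^\sharp=0$ and we are done. Otherwise, in that block $s^*$ is a nonnegative multiple of $s^\circ$, and $s^*$ vanishes on the other curved blocks. If the multiple is positive, then
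$$\langle p^j,s^\sharp\rangle\le C\langle p^j,s^*\rangle\le C\rho_j^2,$$
and (19) applies.

In the remaining case $s^*$ vanishes on all curved blocks, so Lemma 4.2 applies. By (12), some $i\in[k,2k)$ satisfies $\rho_i\le CD_kk^{-1/2}$. Using (13) and (14) at this index, we get
$$\operatorname{av}\langle p^j,s^\sharp\rangle\le\frac1k\sum_{j\ge i}\langle p^j,s^\circ\rangle\le\frac Ck\big(D_k^2+D_kk^{-1/2}\big)\le CR_k.$$
The last step holds because $k^{-1/2}\le\eta_k$ for $q\ge4$. This proves (20).

The dual form of (20) bounds $\operatorname{av}\operatorname{dist}(s^j,S^*)$ in the same way. By (11) and (19), $D_{3k}\le\operatorname{av}D_j\le CR_k^{1/q}$. This is (17), so Lemma 4.4 completes the proof. □

## 5. Worst-case problems

We identify the three-dimensional SOC with the cone of positive semidefinite $2\times2$ matrices through the isometry
$$x\mapsto\frac1{\sqrt2}\begin{pmatrix}x_0+x_1&x_2\\x_2&x_0-x_1\end{pmatrix}.$$
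Rows and columns are numbered from 0.

Our first problem shows that Theorem 4.2(a) cannot be derived from a linear error bound and cannot be made uniform. It is a slow region in the sense of [15].

**Problem 1.** Minimize $t$ over $t\ge0$ and $2\times2$ matrices $X\succeq0$, subject to $X_{00}=1$ and $X_{11}=t$.

Here $N=1$ and $\mathcal B=\{(1-\lambda,\operatorname{diag}(\mu,\lambda)):\lambda,\mu\in\mathbb R\}$. Both programs are strictly feasible. For small $\tau>0$ put $v=(1;\tau)$, and start at
$$u^0=(\xi,\zeta)=\big((\tau^2,vv^T),(1,0)\big).$$
This point has distance at least $\tau$ from $\Theta$. It is within $\tau^2$ of the complementary pair $((0,vv^T),\zeta)$, so $r_0=O(\tau^2)$. Hence no linear error bound holds.

Comparison with the same pair gives $\langle p^k-\xi,s^k-\zeta\rangle\le\tau^2\|s^k-\zeta\|$. For admissible $\gamma$, (9) and (10) then imply
$$\|u^{k+1}-u^0\|_H\le\|u^k-u^0\|_H+C\tau^2.$$
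Taking $\tau$ to be a small multiple of $1/k$, we see that the worst error at step $k$ over a fixed bounded set of starting points is at least $1/(Ck)$. Nevertheless, every single run converges R-linearly.

**Problem 2.** Let $\mathcal K$ be a product of three-dimensional SOCs and semidefinite cones, with $N\ge2$. Each block has a row 0. Label the remaining rows of all blocks consecutively by $1,\dots,N$. The program is

$$\min\{x_{NN}:\ x_{00}=1\text{ in each block},\ \ x_{0,i+1}=x_{ii}\ (1\le i<N),\ \ x\in\mathcal K\}.\tag{21}$$

For $N$ SOCs, this says: minimize $t_N$ subject to $t_i\ge t_{i-1}^2$ for $i=1,\dots,N$.

Let $S[\lambda,\mu]$ be the block matrix with entries $S_{ii}=\lambda_i$ and $S_{0i}=S_{i0}=-\lambda_{i-1}/2$ for $1\le i\le N$. Its $(0,0)$ entries, one for each block, form the vector $\mu$, and all other entries vanish. Then
$$\mathcal B=\{S[\lambda,\mu]:\lambda_0=0,\ \lambda_N=1\}.$$
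Put $q=2^N$ and
$$\alpha_i(\tau)=\tau^{2^{i-1}}\quad(1\le i\le N),\qquad\lambda_i(\tau)=2^{N-i}\tau^{q-2^i}\quad(0\le i\le N).$$
These satisfy $\lambda_{i-1}=2\alpha_i\lambda_i$ and $\lambda_0=q\tau^{q-1}$. In each block, with unit vectors $\mathbf e_i$ and sums over the labels of that block, define
$$v(\tau)=\mathbf e_0+\sum_i\alpha_i\mathbf e_i,\qquad X(\tau)=vv^T,\qquad S(\tau)=\sum_i\lambda_i(\mathbf e_i-\alpha_i\mathbf e_0)(\mathbf e_i-\alpha_i\mathbf e_0)^T.$$
Then $X(\tau)\in\mathcal A\cap\mathcal K$, $S(\tau)\in\mathcal K$ and $S(\tau)v(\tau)=0$. Let $Z(\tau)\in\mathcal B$ be obtained from $S(\tau)$ by setting the entries $(0,1)$ and $(1,0)$ to zero. Thus $\|Z(\tau)-S(\tau)\|\le q|\tau|^{q-1}$. Write $\omega(\tau)=(X(\tau),Z(\tau))$.

Both programs are strictly feasible. For (P), replace the $\alpha_i$ by the sequence $\alpha_1=0$, $\alpha_{i+1}=\alpha_i^2+1$, and take the blocks $vv^T+\sum_i\mathbf e_i\mathbf e_i^T$. For (D), take $\lambda_1=\dots=\lambda_N=1$ and $\mu$ large.

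The point $\omega(0)$ is the only solution. Indeed, $x_{NN}=0$ forces every $x_{ii}$ with $i\ge1$ to vanish. Complementarity then forces $\mu=0$, and hence $\lambda_i=0$ for $i<N$.

**Lemma 5.1.** *Let $p,s\in\mathcal K$ be orthogonal, with $\|(p,s)-\omega(0)\|\le1/2$, and let every block of $p$ have rank one. Put $r=\operatorname{dist}(p,\mathcal A)+\operatorname{dist}(s,\mathcal B)$ and $\tau=p_{01}$. Then*
$$\|(p,s)-\omega(\tau)\|+|\tau|^{q-1}\le Cr.$$

*Proof.* Write each block of $p$ as $\pi\pi^T$ with $\pi_0>0$. The constraints give $\pi_0=1+O(r)$, $\pi_1=\tau+O(r)$ and $\pi_{i+1}=\pi_i^2+O(r)$. Hence $\pi=v(\tau)+O(r)$.

Let $S[\lambda,\mu]$ be the point of $\mathcal B$ nearest to $s$. From $s\pi=0$ we get $S[\lambda,\mu]v(\tau)=O(r)$. Row $i$ of this relation reads $\lambda_{i-1}=2\alpha_i(\tau)\lambda_i+O(r)$. Starting from $\lambda_N=1$, we find $\lambda_i=\lambda_i(\tau)+O(r)$ for all $i$. The rows 0 then give $S[\lambda,\mu]=S(\tau)+O(r)$. Finally, $\lambda_0=0$ gives $|\tau|^{q-1}=O(r)$. □

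**Lemma 5.2.** *Fix any variant of Algorithm 3.1 for Problem 2 and any $\gamma\in(0,2)$. There are positive integers $M,J$ and positive numbers $C_0,\bar\tau$ with the following property. If $0<\tau\le\bar\tau$, $\delta=\tau^{q-1}$ and $\|u^0-\omega(\tau)\|\le M\delta$, then:*

(a) *$\|u^j-\omega(\tau)\|\le C_0\delta$ and $\delta/C_0\le r_j\le C_0\delta$ for $0\le j\le2J$;*

(b) *there are $j\in[J,2J)$ and $\tau'\in[\tau-C_0\delta,\tau-\delta]$ with $\|u^j-\omega(\tau')\|\le M(\tau')^{q-1}$.*

*Proof.* Fix an integer $L\ge7/(\gamma q)$ and put $J=LM$, where $M$ is chosen in Step 3. In this proof, constants $C$ are independent of $M$ and $\tau$. The symbols $O$ and $o$ refer to $\tau\to0$ with $M$ fixed. We omit the argument $\tau$ from $X,S,Z,v,\omega$.

*Step 1: the blocks of $p^j$ have rank one.* Since $X=P(X-S)$ and $S=P(S-X)$,
$$\|p^j-X\|+\|s^j-S\|+r_j\le C(\|u^j-\omega\|+\delta).$$
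Also $\|u^{j+1}-u^j\|\le Cr_j$. So all these quantities are $O(\delta)$ for $j\le2J$.

Deleting row and column 0 from a block of $S$ leaves a diagonal matrix with diagonal entries at least $\tau^{q-2}$. As $\delta=o(\tau^{q-2})$, every block of $s^j$ has nullity at most one. Hence every block of $p^j$ has the form $\pi\pi^T$, with $\pi=v+O(\delta)$. Lemma 5.1 and (9) give numbers $\tau_j=\tau+O(\delta)$ such that

$$\|u^j-\omega(\tau_j)\|+\tau_j^{q-1}\le Cr_j.\tag{22}$$

This proves (a).

*Step 2: removing the additional projection.* Put $\nu^{j+1}=x^{j+1}-\tilde x^{j+1}$, which vanishes in Variants II and III. Define
$$g^0=0,\qquad g^{j+1}=(1-\gamma)g^j+\nu^{j+1},$$
$$\hat x^j=x^j-g^j,\qquad\hat s^j=s^j+g^j,\qquad\hat e^j=\hat x^j-p^j.$$
Then $p^j-\hat s^j=\hat x^j-z^j$ and $\hat x^{j+1}=\hat x^j-\gamma(\hat e^j+a^j)$. So the last assertion of Lemma 3.1 applies to $\hat u^j=(\hat x^j,z^j)$, for every $\gamma\in(0,2)$. For Variant I we use here the norm of Variant II.

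In Variant I, $\nu^{j+1}$ and $x^{j+1}$ are orthogonal elements of $\mathcal K$, so their matrix product vanishes in each block. Since $\nu^{j+1}=O(\delta)$ and $x^{j+1}=vv^T+O(\delta)$, we get $\nu^{j+1}v=O(\delta^2)$. Thus $g^j=O(\delta)$ and $g^jv=O(\delta^2)$. Consequently
$$\langle g^j,p^j-X\rangle=\sum_{\text{blocks}}(\pi-v)^Tg^j(\pi+v)=O(\delta^3).$$

*Step 3: returning to the curve.* Put $\Delta_j=\|\hat u^j-\omega\|_H$ and $\hat r_j=\|\hat e^j\|+\|a^j\|$. Since $\langle p^j-X,s^j-S\rangle\le0$ and $\|S-Z\|\le q\delta$,
$$\langle p^j-X,\hat s^j-Z\rangle\le C\delta(\Delta_j+\hat r_j)+O(\delta^3).$$
For small $\tau$, Lemma 3.1 therefore gives
$$\Delta_{j+1}^2+\tfrac\kappa2\hat r_j^2\le(\Delta_j+C\delta)^2.$$
As $\Delta_0\le CM\delta$, we first obtain $\Delta_j\le CJ\delta$ for $j\le2J$. Summation then gives $\sum_{j<2J}\hat r_j^2\le CJ^2\delta^2$.

Next we pass from $\hat r_j$ to $r_j$. Because $p^j\in\mathcal K$,
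$$\|x^{j+1}-p^j\|\le\|\tilde x^{j+1}-p^j\|\le|1-\gamma|\,\|e^j\|+2\hat r_j.$$
From $p^j=\hat x^j-\hat e^j$ we get $\|p^{j+1}-p^j\|\le C(\hat r_j+\hat r_{j+1})$. Hence
$$\|e^{j+1}\|\le|1-\gamma|\,\|e^j\|+C(\hat r_j+\hat r_{j+1}).$$
Since $|1-\gamma|<1$ and $e^0=\hat e^0$, it follows that $\sum_{j<2J}r_j^2\le CJ^2\delta^2$.

Choose $j\in[J,2J)$ with $r_j\le C\sqrt J\delta$, and set $\tau'=\tau_j$. By (22), $\|u^j-\omega(\tau')\|\le C\sqrt{LM}\,\delta$. Fix $M$ so large that this is at most $M\delta/2$. For small $\tau$ we have $M\delta/2\le M(\tau')^{q-1}$.

*Step 4: the parameter decreases.* Let a dot denote differentiation in $\tau$. We have $\dot X\in\ker A$ and $\langle c,X\rangle=\tau^q$. Hence $\langle a^i,\dot X\rangle=0$ and $\langle z^i,\dot X\rangle=q\delta$.

Since $N\ge2$, we have $S(0)\dot v(0)=0$ in every block, so $S\dot v=O(\tau)$. Using $s^i\pi=0$, we find
$$\langle s^i,\dot X\rangle=2\sum_{\text{blocks}}\dot v^Ts^i(v-\pi)=O(\tau\delta).$$
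Step 2 gives $\langle\nu^{i+1},\dot X\rangle=O(\delta^2)$. Summing the identities $x^{i+1}-x^i=-\gamma(z^i-s^i+a^i)+\nu^{i+1}$ yields
$$\langle x^j-x^0,\dot X\rangle=-j\gamma q\delta+o(\delta)\le-7M\delta+o(\delta).$$

On the other hand, $x^j-x^0$ is within $2M\delta$ of $X(\tau')-X(\tau)=(\tau'-\tau)\dot X+O(\delta^2)$. Since $\|\dot X\|^2\to2$, we conclude that $(\tau'-\tau)\|\dot X\|^2\le-3M\delta$ for small $\tau$. Thus $\tau'\le\tau-\delta$. Step 1 gave $\tau'=\tau+O(\delta)$, which completes the proof of (b). □

**Theorem 5.1.** *Apply any variant of Algorithm 3.1 to Problem 2, with any $\gamma\in(0,2)$. For a nonempty relatively open set of starting points, the run converges to the unique solution $u^*$, and*
$$\|x^k-x^*\|\asymp\|u^k-u^*\|\asymp k^{-1/(2^N-2)},\qquad r_k\asymp k^{-1-1/(2^N-2)}.$$

*Proof.* Choose $\tau_0\in(0,\bar\tau]$ with $C_0\tau_0^{q-2}\le1/2$, and take any starting point with $\|u^0-\omega(\tau_0)\|<M\tau_0^{q-1}$. The initial projection used in [8] preserves this condition.

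Repeated application of Lemma 5.2 gives indices $k_i$, with $k_0=0$, and positive numbers $\tau_i$ such that
$$J\le k_{i+1}-k_i<2J,\qquad\tau_i-C_0\tau_i^{q-1}\le\tau_{i+1}\le\tau_i-\tau_i^{q-1}.$$
The differences $\tau_{i+1}^{2-q}-\tau_i^{2-q}$ lie between two positive constants. Hence $\tau_i\asymp k_i^{-1/(q-2)}$.

For $k_i\le k\le k_{i+1}$, Lemma 5.2(a) gives $u^k=\omega(\tau_i)+O(\tau_i^{q-1})$ and $r_k\asymp\tau_i^{q-1}$. It remains to note that $\|X(\tau)-X(0)\|\asymp\|\omega(\tau)-\omega(0)\|\asymp\tau$. □

**Corollary 5.1.** *For every cone $\mathcal K$ of Section 1 with $N\ge2$, there is a strictly feasible pair (P), (D) with the following property. For every standard choice of $G$ and every $\gamma\in(0,2)$, some run converges with error $\asymp k^{-1/(2^N-2)}$.*

*Proof.* Start from Problem 2. Fix each additional SOC coordinate at 0 and each half-line variable at 1, by separate equations and with zero cost. Strict feasibility is preserved. For the standard choices, $W$ does not couple the new coordinates with the old ones. Start the new coordinates of $x$ at their prescribed values and those of $z$ at zero. They never move, and the old coordinates follow a run from Theorem 5.1. □

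*Remark 5.1.* On the runs of Theorem 5.1, the stopping test of [8] with tolerance $\varepsilon$ is first met after $\asymp\varepsilon^{-(q-2)/(2q-2)}$ iterations, where $q=2^N$. The error at that moment is $\asymp\varepsilon^{1/(2q-2)}$. For two three-dimensional SOCs, these orders are $\varepsilon^{-1/3}$ and $\varepsilon^{1/6}$.

## 6. Final remarks

For admissible relaxation factors, Theorem 4.2 and Corollary 5.1 determine the worst asymptotic rate of a run from the cone alone. It is linear for $N\le1$ and of order $k^{-1/(2^N-2)}$ for $N\ge2$. It does not depend on the number of linear inequalities or on the dimensions of the SOCs. For a single semidefinite block of order $t\ge3$, it is $k^{-1/(2^{t-1}-2)}$. The upper bounds use only Fejér monotonicity [3] in the quantitative form (9), (10), so they apply to any other method whose complementary pairs $p^k,s^k\in\mathcal K$ satisfy these two inequalities.

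Two questions are not settled here. First, we prove no general upper bound for Variant I when $2-\|W\|^{1/2}\le\gamma<2$, although the lower bound covers that range. Second, we do not prove that the order of the residual in Theorem 5.1 is the worst possible over all programs on the same cone.
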